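\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\dg}{\dagger}
\newcommand{\UN}{\mathcal{U}(N)}
\newcommand{\SUN}{\mathcal{SU}(N)}
\newcommand{\su}{\mathfrak{su}(N)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\End}{End}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Equiangular polygons and the basins of traps in $\SUN$ quantum control landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We integrate the gradient flow of the trace fidelity $\re\tr(A^\dg S)$ on $\SUN$. A Schwarz--Christoffel map turns the flow into motion along a ray in a convex polygon, and the side through which the ray exits determines the local maximum that is reached. We deduce a local limit theorem for the Haar volumes of the basins of attraction. For a target $A\in\SUN$, the basin of the global maximum has volume $(1+o(1))\sqrt{\pi/\log N}$. Thus the traps, which differ from $A$ by a phase, attract a fraction of the group tending to one. For every controllable system on $\SUN$, $N\geq3$, the same volumes give the law of the outcome of the $L^2$ gradient flow on controls, in the limit of long control time, when the initial control consists of independent, identically distributed pulses whose law has full support.
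\end{abstract}

\section{Introduction}

Rabitz, Hsieh and Rosenthal \cite{RHR} proposed to explain the success of local search in quantum control by the absence of sub-optimal local maxima, or traps. Traps, and critical points that resemble them to second order, were found later \cite{dFS}, \cite{PT}, \cite{WHR}, and the discussion turned to whether they matter. It has been argued that they are exceptional \cite{RRW}, and their influence on gradient search has been measured numerically, see for instance \cite{PV}. For a given landscape, the question is decided by the probability that gradient ascent ends in a trap. We determine this probability for the trace fidelity on $\SUN$.

Throughout, $N\geq 3$. We consider the Schr\"odinger equation
\begin{equation}\label{control}
i\dot U(t)=\Big(H_0+\sum_{a=1}^m u_a(t)H_a\Big)U(t),\qquad U(0)=\I_N,
\end{equation}
with traceless Hermitian matrices $H_a$ and controls $u\in L^2([0,T],\R^m)$. We assume that it is \textbf{controllable}, meaning that the matrices $X_a=-iH_a$, $0\leq a\leq m$, generate the Lie algebra $\su$. The endpoint map $\End(u)=U_u(T)$ is then onto $\SUN$ for all large $T$, see \cite{JS}. A target gate $A\in\UN$ defines the \textbf{trace fidelity} and the \textbf{quantum control landscape},
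$$G:\SUN\to\R,\quad G(S)=\re\tr(A^\dg S),\qquad\qquad J=\frac1N\,G\circ\End.$$

De Fouquieres and Schirmer \cite{dFS} observed that the trace fidelity, which has no traps on $\UN$, acquires traps on $\SUN$. Birtea, Ca\c su and Com\u anescu \cite{BCC} determined all its critical points for $A\in\SUN$. The local maxima are the matrices $e^{2\pi ik/N}A$ with $|k|<N/4$, so traps exist exactly when $N\geq5$. These traps differ from the target by a global phase, and they disappear if the fidelity is made insensitive to phase \cite{dFS}. A search that maximizes $J$, however, stops there at the value $\cos(2\pi k/N)<1$.

A list of critical points does not tell which of them a search will reach. We answer this in three steps.

\medskip
{\bf The flow.} To a starting point $S\in\SUN$ we associate a convex polygon containing the origin, generically an equiangular $N$-gon. If the positive real axis leaves it through a side with outer unit normal $\nu\in\mathbb C$, then the gradient flow of $G$ for the bi-invariant metric converges to $\nu A$. This describes the basins of attraction exactly (Theorem \ref{thm-flow}).

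\medskip
{\bf The basins.} For $A\in\SUN$, the basin of $e^{2\pi ik/N}A$ has Haar volume
$$p_k=\sqrt{\frac{\pi}{\log N}}\left(e^{-\pi^2k^2/\log N}+o(1)\right)\qquad(N\to\infty),$$
uniformly in $k$ (Theorem \ref{thm-llt}). So the probability of reaching the target from a Haar random start tends to zero. For $n$ qubits it is asymptotic to $\sqrt{\pi/(n\log2)}$.

\medskip
{\bf The controls.} Fix any controllable system, and start the $L^2$ gradient flow of $J$ from a concatenation of independent, identically distributed pulses whose law has full support. As $T\to\infty$, the probability that it converges to a control with endpoint $e^{2\pi ik/N}A$ tends to $p_k$ (Theorem \ref{thm-control}). This limit does not depend on the Hamiltonians. It is taken at fixed $N$, and we give no rate in $T$.

\medskip
On the orthogonal, unitary and compact symplectic groups, gradient flows of linear functions were integrated by Dynnikov and Veselov \cite{DV}. On $\SUN$ the Lagrange multiplier couples all the eigenvalues. The resulting equations are of the type that Watanabe and Strogatz \cite{WS} reduced to three variables, and we use the M\"obius form of this reduction from \cite{MMS}. The integration of the reduced equation by a Schwarz--Christoffel map appears to be new, as do the volume asymptotics. The latter rest on a formula of Keating and Snaith \cite{KS}. The last step follows the idea of You, Chakrabarti and Wu \cite{YCW} that training a heavily over-parameterized circuit approximates a Riemannian gradient flow.

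\section{The gradient flow on the special unitary group $\SUN$}

Let $A\in\UN$ and write $\det A^\dg=e^{iN\alpha}$ with $-\pi/N<\alpha\leq\pi/N$. Put
$$\nu_k=e^{i(\alpha+2\pi k/N)},\qquad \mathcal K=\left\{k\in\Z\,:\,|\alpha+2\pi k/N|<\pi/2\right\}.$$
Then $\nu_kA\in\SUN$, and for $\Omega\in\su$ we have
$$G(e^{\Omega}\nu_kA)=\left(N-\tfrac12\tr(\Omega^\dg\Omega)\right)\re\nu_k+O(|\Omega|^3).$$
Hence $\nu_kA$ is a nondegenerate local maximum for every $k\in\mathcal K$.

We use the metric $\langle X,Y\rangle=\frac12\re\tr(X^\dg Y)$. By the formula for the embedded gradient vector field in \cite{BCC}, the gradient flow of $G$ is\footnote{From now on $s$ is the time of the search and $t$ is the physical time. In this section a dot means $d/ds$.}
\begin{equation}\label{flowS}
\dot S=\Big(AS^\dg-SA^\dg-\frac1N\tr(AS^\dg-SA^\dg)\,\I_N\Big)S .
\end{equation}
For $k\in\mathcal K$, the \textbf{basin} $\mathcal B_k$ is the set of initial points whose trajectory converges to $\nu_kA$. It is open and nonempty. We denote its normalized Haar volume by $p_k$, and we set $p_k=0$ for $k\notin\mathcal K$.

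\subsection{Reduction to the unit disc}

In the variable $V=A^\dg S$, equation \eqref{flowS} reads
\begin{equation}\label{flowV}
\dot V=\I_N-V^2+2i\mu V,\qquad \mu=\frac1N\im\tr V .
\end{equation}
If a unitary curve satisfies the first equation for some real function $\mu$, then $\tr(V^\dg\dot V)=2i(N\mu-\im\tr V)$. The second equation therefore says exactly that $\det V$ is constant.

Let $V\in\UN$ have eigenvalues $x_1,\dots,x_N$. On the unit disc $\D$ define, with principal branches,
\begin{equation}\label{SC}
f_V(w)=\int_0^w\prod_{j=1}^N(1+\zeta\bar x_j)^{-2/N}\,d\zeta,\qquad
\varphi(w)=-\frac2N\sum_{j=1}^N\arg(1+w\bar x_j).
\end{equation}
Thus $\varphi=\arg f_V'$. For $w\in\D$ consider the automorphism of the disc
$$M_w(x)=e^{i\varphi(w)}\frac{x+w}{1+\bar wx}.$$
The matrix $M_w(V)$ is unitary, and
\begin{equation}\label{det}
\det M_w(V)=e^{iN\varphi(w)}\det V\prod_{j=1}^N\frac{1+w\bar x_j}{1+\bar wx_j}=\det V .
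\end{equation}

Let $w(s)$ be the solution of
\begin{equation}\label{floww}
\dot w=(1-|w|^2)\,e^{-i\varphi(w)},\qquad w(0)=0 .
\end{equation}
It has constant hyperbolic speed, so it exists in $\D$ for all $s$. The function $b=(x+w)/(1+\bar wx)$ satisfies
$$1-\bar wb=\frac{1-|w|^2}{1+\bar wx},\qquad b-w=\frac{x(1-|w|^2)}{1+\bar wx}.$$
For $M=M_{w(s)}(x)=e^{i\varphi}b$ we therefore get
\begin{align}
\dot M&=i\dot\varphi M+\frac{e^{i\varphi}\dot w}{1+\bar wx}-M\frac{\dot{\bar w}\,x}{1+\bar wx}
=i\dot\varphi M+(1-\bar wb)-Me^{i\varphi}(b-w)\nonumber\\
&=1-M^2+i\left(\dot\varphi+2\im(we^{i\varphi})\right)M.\label{riccati}
\end{align}
The last bracket is real and independent of $x$. Together with \eqref{det}, this shows that $M_{w(s)}(V)$ is the solution of \eqref{flowV} starting at $V$. Moreover,
\begin{equation}\label{ray}
\frac{d}{ds}f_V(w(s))=\rho(w(s)),\qquad\text{where }\rho(w)=(1-|w|^2)\,|f_V'(w)|>0 .
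\end{equation}
{\bf The point $f_V(w(s))$ moves to the right along the real axis.}

\subsection{The polygon associated to a unitary matrix}

Write $f=f_V$. On $\D$ we have
$$\re\Big(1+\frac{wf''(w)}{f'(w)}\Big)=\frac1N\sum_{j=1}^N\re\frac{1-w\bar x_j}{1+w\bar x_j}>0 .$$
By the classical convexity criterion \cite[Chapter 2]{Duren}, $f$ maps $\D$ conformally onto a convex domain $P(V)$ containing $0$.

The points $-x_j$ are called prevertices. The map $f$ extends analytically, with nonzero derivative, across each open arc of the circle between consecutive prevertices. At a point $\xi$ of such an arc, the outer unit normal of $P(V)$ at $f(\xi)$ is
\begin{equation}\label{normal}
\nu=\xi\,e^{i\varphi(\xi)}.
\end{equation}
Each function $\arg(1+e^{i\psi}\bar x_j)$ has derivative $1/2$ in $\psi$, so $\nu$ is constant on the arc. The image of the arc is thus an open interval of a straight line, which we call a \textbf{side} of $P(V)$.

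Formula \eqref{SC} is a Schwarz--Christoffel formula \cite{DT}. When the eigenvalues of $V$ are distinct, $P(V)$ is a bounded $N$-gon with vertices $f(-x_j)$ and all exterior angles equal to $2\pi/N$, and $f$ extends to a homeomorphism of the closures. For multiple eigenvalues the polygon has fewer sides and may be unbounded.

These computations lead to an exact description of the basins.

\begin{thm}\label{thm-flow}
Let $A\in\UN$, $S\in\SUN$ and $V=A^\dg S$.
\begin{enumerate}[(i)]
\item The solution of \eqref{flowS} starting at $S$ is $AM_{w(s)}(V)$, where $w(s)=f_V^{-1}(z(s))$ and the real number $z(s)$ is determined by
$$s=\int_0^{z(s)}\frac{dz}{\rho(f_V^{-1}(z))}.$$
\item If the positive real axis meets a side of $P(V)$, then the outer unit normal of this side is $\nu_k$ for some $k\in\mathcal K$, and $S\in\mathcal B_k$.
\item Conversely, if $S\in\mathcal B_k$, then the positive real axis meets a side of $P(V)$ with outer unit normal $\nu_k$.
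\end{enumerate}
\end{thm}

\begin{proof}
$(i)$ This follows from \eqref{det}--\eqref{ray}.

$(ii)$ Let $z_*=f(\xi)>0$ lie on a side with normal $\nu$. The function $z(s)$ increases and stays below $z_*$. Its speed is bounded below on compact subsets of $[0,z_*)$, so $z(s)\to z_*$ and $w(s)\to\xi$. Since $\xi\neq-x_j$, we have for every $j$
$$M_{w(s)}(x_j)\longrightarrow e^{i\varphi(\xi)}\frac{x_j+\xi}{1+\bar\xi x_j}=\xi e^{i\varphi(\xi)}=\nu .$$
The trajectory thus converges to $\nu A$, and $\nu^N=e^{iN\alpha}$ by \eqref{det}. As $0$ is an interior point of the convex set $P(V)$, we have $\re(\bar\nu z_*)>0$. Hence $\nu=\nu_k$ with $k\in\mathcal K$.

$(iii)$ Along the trajectory put
$$y_j=M_w(x_j),\qquad c=M_w(0),\qquad D_j=|M_w'(x_j)|=\frac{1-|w|^2}{|x_j+w|^2}.$$
Differentiating \eqref{riccati} with respect to $x$, at $x_j$ and at $0$, gives
$$\frac{d}{ds}\log D_j=-2\re y_j,\qquad \frac{d}{ds}\log(1-|w|^2)=-2\re c .$$
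By assumption $y_j\to\nu_k$ and $\re\nu_k>0$, so $D_j$ decays exponentially. In particular $1-|w|^2\leq4D_j\to0$. Subtracting the two equations, we find
$$\Big|\frac{d}{ds}\log|x_j+w|\Big|\leq|y_j-c|=\frac{1-|w|^2}{|x_j+w|}\leq\sqrt{D_j}.$$
The right-hand side is integrable, so $w(s)$ stays away from all prevertices. Any limit point $\xi$ of $w(s)$ therefore lies on one of the open arcs, and $f(\xi)$ is positive by \eqref{ray}. By $(ii)$, the normal of the corresponding side is $\nu_k$.
\end{proof}

The theorem explains the threshold in \cite{BCC}. For $A\in\SUN$ the normals are $N$-th roots of unity. For the triangle and the rectangle only one side faces to the right, while for the pentagon three sides do.

We shall also need to move the origin inside the polygon.

\begin{lem}\label{lem-cov}
For every $a\in\D$ we have $P(M_a(V))=\big(P(V)-f_V(a)\big)/\rho(a)$.
\end{lem}

\begin{proof}
For $\zeta\in\D$ put $\zeta'=e^{-i\varphi(a)}\zeta$ and $Q(\zeta)=(\zeta'+a)/(1+\bar a\zeta')$. Then
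$$\big(1+Q(\zeta)\bar x_j\big)(1+\bar a\zeta')=(1+a\bar x_j)\big(1+\zeta\,\overline{M_a(x_j)}\big).$$
All four factors have positive real part, so we may raise them to the power $-2/N$ and multiply over $j$. Since $Q'(\zeta)=e^{-i\varphi(a)}(1-|a|^2)(1+\bar a\zeta')^{-2}$, the result is $(f_V\circ Q)'=\rho(a)f'_{M_a(V)}$. We integrate from $0$ and use $Q(\D)=\D$.
\end{proof}

\section{The volumes of the basins of attraction}

In this section $S$ is Haar distributed on $\SUN$. Then $V=A^\dg S$ is $e^{i\alpha}$ times a Haar distributed element of $\SUN$, and its eigenvalues are almost surely distinct.

\subsection{An exact formula for every $N$}

List the arguments of the prevertices as an increasing sequence $(\theta_j)_{j\in\Z}$ with $\theta_{j+N}=\theta_j+2\pi$. Shifting the labels by one changes $\theta_1+\dots+\theta_N$ by $2\pi$. There is therefore a unique labelling for which $\theta=(\theta_1,\dots,\theta_N)$ belongs to the simplex
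$$\Delta=\Big\{\theta_1<\dots<\theta_N<\theta_1+2\pi,\quad\sum_{j=1}^N\theta_j=N(\alpha+\pi)\Big\}.$$
By Weyl's integration formula, the density of $\theta$ on $\Delta$ is proportional to
\begin{equation}\label{weyl}
\prod_{1\leq j<l\leq N}\sin^2\frac{\theta_l-\theta_j}{2}.
\end{equation}
This density is log-concave, because $\log\sin$ is concave on $(0,\pi)$. The law of $\theta$ is also invariant under the shift
\begin{equation}\label{shift}
(\theta_j)_j\longmapsto(\theta_{j+1}-2\pi/N)_j,
\end{equation}
which corresponds to multiplying $V$ by $e^{-2\pi i/N}$.

For $\theta_k<\psi<\theta_{k+1}$ and $k-N<j\leq k$ we have $\arg(1-e^{i(\psi-\theta_j)})=\frac12(\psi-\theta_j-\pi)$. Summing over $j$ gives
\begin{equation}\label{bdry}
\varphi(e^{i\psi})=\alpha+\frac{2\pi k}{N}-\psi,\qquad\theta_k<\psi<\theta_{k+1}.
\end{equation}

Let $\chi(w)$ be the continuous argument of $f(w)/w$ on $\overline\D$ with $\chi(0)=0$. The function $\psi+\chi(e^{i\psi})$ is a continuous argument of the boundary point $f(e^{i\psi})$. It is strictly increasing, by convexity. Its values at the vertices are
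$$\Theta_j=\theta_j+\chi(e^{i\theta_j}),\qquad j\in\Z .$$

\begin{prop}\label{prop-exact}
The basins $\mathcal B_k$, $k\in\mathcal K$, cover $\SUN$ up to a null set. For every $k\in\Z$,
$$p_k=\Prob(k<Y\leq k+1),\qquad\text{where }Y=-\frac{N\Theta_0}{2\pi}.$$
\end{prop}

\begin{proof}
The vertices
$$f(e^{i\theta_j})=e^{i\theta_j}\int_0^1(1-r)^{-2/N}\prod_{l\neq j}\big(1-re^{i(\theta_j-\theta_l)}\big)^{-2/N}dr,\qquad 1\leq j\leq N,$$
are real analytic functions on $\Delta$. The product of their imaginary parts is not identically zero. Indeed, by Lemma \ref{lem-cov} and \eqref{det}, we can move the origin to a point that is not at the height of any vertex, while keeping the determinant and a simple spectrum. So almost surely no vertex is real, and the positive real axis exits through a side. The first claim follows from Theorem \ref{thm-flow}.

Almost surely, then, there is a unique $K\in\Z$ with $\Theta_K<0<\Theta_{K+1}$. The exit point is $f(e^{i\psi})$, where $\theta_K<\psi<\theta_{K+1}$ and $\psi+\chi(e^{i\psi})=0$. By \eqref{normal} and \eqref{bdry} the normal there is $\nu_K$, and
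$$\alpha+2\pi K/N=(\varphi-\chi)(e^{i\psi}).$$
The function $\varphi-\chi$ is the continuous argument of $wf'(w)/f(w)$ that vanishes at $0$. This quotient has positive real part in $\D$, because a convex domain is starlike. Hence $|\alpha+2\pi K/N|\leq\pi/2$, and the inequality is strict since $\re\nu_K>0$. Thus $K\in\mathcal K$, $S\in\mathcal B_K$ and $p_k=\Prob(K=k)$ for all $k\in\Z$.

Finally, $f_{e^{i\gamma}V}(w)=e^{i\gamma}f_V(e^{-i\gamma}w)$ for real $\gamma$. The shift \eqref{shift} therefore replaces $\Theta_j$ by $\Theta_{j+1}-2\pi/N$, and $\Theta_k$ has the same law as $\Theta_0+2\pi k/N$. We obtain
$$\Prob(K\geq k)=\Prob(\Theta_k<0)=\Prob(Y>k),$$
and the formula follows by taking differences.
\end{proof}

\subsection{The volumes when $N$ is large}

We measure the deviation from the regular polygon by
$$\delta_j=\theta_j-\alpha-\frac{(2j-1)\pi}{N}.$$
This sequence has period $N$ and sums to zero over a period. By \eqref{shift}, all its terms have the same law. The constants in the estimates below do not depend on $N$ or $A$.

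\begin{lem}\label{lem-delta}
As $N\to\infty$, the variable $N\delta_0/\sqrt{2\log N}$ converges in law to a standard Gaussian. The event
$$\mathcal E=\Big\{\max_j|\delta_j|\leq\frac{4\log N}{N}\Big\}$$
has probability $1-O(N^{-3})$.
\end{lem}

\begin{proof}
Put $\beta_j=\theta_j-\theta_0=2\pi j/N+\delta_j-\delta_0$. The variables $0<\beta_1<\dots<\beta_{N-1}<2\pi$ are affine coordinates on $\Delta$. Write
$$Z=\prod_{j=1}^{N-1}(1-e^{i\beta_j}),\qquad \im\log Z=\sum_{j=1}^{N-1}\frac{\beta_j-\pi}{2}=-\frac{N\delta_0}{2}.$$
By \eqref{weyl}, the law of the $\beta_j$ is that of the eigenangles of a Haar matrix in $\mathcal U(N-1)$, reweighted by $|Z|^2$. Keating and Snaith \cite{KS} proved that
$$\E_{\mathcal U(N-1)}\big[|Z|^{2a}e^{2ib\im\log Z}\big]=\prod_{j=1}^{N-1}\frac{\Gamma(j)\Gamma(j+2a)}{\Gamma(j+a+b)\Gamma(j+a-b)}.$$
We take $a=1$, in which case both sides are entire in $b$. Setting $b=i\lambda$ with $\lambda\in\R$ and dividing by the value at $b=0$, we get
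$$\E\,e^{\lambda N\delta_0}=\prod_{j=2}^{N}\frac{\Gamma(j)^2}{|\Gamma(j+i\lambda)|^2}
=\prod_{l\geq2}\Big(1+\frac{\lambda^2}{l^2}\Big)^{\min(l,N)-1}.$$
Let $v_N=\sum_{l\geq2}(\min(l,N)-1)/l^2=\log N+O(1)$. Then
$$v_N\lambda^2-O(\lambda^4)\leq\log\E\,e^{\lambda N\delta_0}\leq v_N\lambda^2 .$$
This gives the Gaussian limit, and also $\Prob(|N\delta_j|>x)\leq2e^{-x^2/(4v_N)}$. A union bound with $x=4\log N$ proves the second claim.
\end{proof}

A central limit theorem does not control intervals of length one, which are what Proposition \ref{prop-exact} requires. We pass to this scale by log-concavity, after showing that $Y$ is nearly an affine function of $\theta$.

\begin{lem}\label{lem-affine}
For large $N$ there is an affine function $\ell:\Delta\to\R$ such that
$$N\,|\chi(e^{i\theta_0})-\ell(\theta)|=O\big(N^{-1/2}(\log N)^{3/2}\big)\quad\text{on }\mathcal E,$$
and the variables $N\ell(\theta)$ are bounded in probability as $N\to\infty$.
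\end{lem}

\begin{proof}
Put $\eta=9(\log N)/N$ and work on $\mathcal E$, with $N$ so large that $\eta\leq1/2$. The harmonic function $\varphi=\im\log f'$ is bounded. By \eqref{bdry} its boundary values are at most $\pi/N+\max_j|\delta_j|<\eta$ in modulus. So $\log f'$ maps $\D$ into the strip $|\im\zeta|<\eta$ and vanishes at $0$. The Schwarz lemma gives
$$|\log f'(w)|\leq\frac{2\eta}{\pi}\log\frac{1+|w|}{1-|w|}\leq\eta\log\frac{2}{1-|w|}.$$
For $h(r)=\log f'(re^{i\theta_0})$ it follows that $\int_0^1|h|\,dr=O(\eta)$ and $\int_0^1|h|^2e^{|h|}dr=O(\eta^2)$. Therefore
$$e^{-i\theta_0}f(e^{i\theta_0})=\int_0^1e^{h(r)}dr=1+\int_0^1h(r)\,dr+O(\eta^2).$$
Since $\re f'>0$, we have $\re(f(w)/w)>0$, and $\chi$ is the principal argument. Hence
\begin{equation}\label{chi}
\chi(e^{i\theta_0})=\int_0^1\im h(r)\,dr+O(\eta^2).
\end{equation}

We now linearize this integral. With $g_r(\beta)=\log(1-re^{-i\beta})$ we have
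$$h(r)=-\frac2N\sum_{j=0}^{N-1}g_r\Big(\frac{2\pi j}{N}+\delta_j-\delta_0\Big).$$
The sum $\sum_jg_r(2\pi j/N)=\log(1-r^N)$ is real. Also $|g_r''|\leq(1-r)^{-2}$ and $|\delta_j-\delta_0|\leq\eta$. Define, on all of $\Delta$,
$$\ell(\theta)=-\frac2N\sum_{j=0}^{N-1}(\delta_j-\delta_0)\int_0^{1-\sqrt\eta}\im g_r'\Big(\frac{2\pi j}{N}\Big)dr .$$
We apply Taylor's formula for $r\leq1-\sqrt\eta$, and the bound $|\im h|\leq\eta$ for larger $r$. On $\mathcal E$ this yields
\begin{equation}\label{lin}
\Big|\int_0^1\im h\,dr-\ell(\theta)\Big|\leq\int_0^{1-\sqrt\eta}\frac{\eta^2\,dr}{(1-r)^2}+\eta^{3/2}\leq2\eta^{3/2}.
\end{equation}
Together with \eqref{chi}, this proves the first claim.

For the second, we expand the logarithms in power series and obtain, for every $\theta\in\Delta$,
$$N\Big|\int_0^1h\,dr\Big|\leq2\sum_{q\geq1}\frac{|\tr V^q|}{q(q+1)}.$$
Multiplying $V$ by an independent uniform phase gives a Haar matrix in $\UN$ and does not change $|\tr V^q|$. So $\E|\tr V^q|^2=\min(q,N)$, see \cite{DE}, and the right-hand side has expectation at most $2\sum_q q^{-3/2}$. The claim follows from \eqref{lin} and $\Prob(\mathcal E)\to1$.
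\end{proof}

We can now give the asymptotic volumes of the basins.

\begin{thm}\label{thm-llt}
As $N\to\infty$,
$$p_k=\sqrt{\frac{\pi}{\log N}}\left(\exp\Big(-\frac{\pi^2k^2}{\log N}\Big)+o(1)\right),$$
uniformly in $k\in\Z$ and $A\in\UN$. In particular, for $A\in\SUN$ the basin of the global maximum has volume $p_0\sim\sqrt{\pi/\log N}$, and {\bf the total volume of the basins of the traps tends to one.}
\end{thm}

\begin{proof}
It suffices to consider an arbitrary sequence of targets, one for each $N$. We have
$$Y=\frac12-\frac{N\alpha}{2\pi}-\frac{N}{2\pi}\big(\delta_0+\chi(e^{i\theta_0})\big).$$
Let $Y'$ be the same expression with $\ell(\theta)$ in place of $\chi(e^{i\theta_0})$, and let $\sigma^2=(\log N)/(2\pi^2)$. Recall that $|N\alpha|\leq\pi$. By Lemmas \ref{lem-delta} and \ref{lem-affine}, $Y'/\sigma$ converges in law to a standard Gaussian, and
\begin{equation}\label{close}
\Prob\big(|Y-Y'|>N^{-1/3}\big)=O(N^{-3}).
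\end{equation}

The variable $Y'$ is an affine function of $\theta$, nonconstant for large $N$. Since \eqref{weyl} is log-concave, Pr\'ekopa's theorem on marginals \cite{Prekopa} shows that $Y'$ has a log-concave density. Log-concave densities whose laws converge weakly to a law with a continuous density converge to that density uniformly \cite[Proposition 2]{CS}. Applying this to $Y'/\sigma$, we find that the density of $Y'$ at $y$ is
$$\frac{1}{\sigma\sqrt{2\pi}}\left(e^{-y^2/(2\sigma^2)}+o(1)\right),$$
uniformly in $y\in\R$.

By Proposition \ref{prop-exact} and \eqref{close}, up to an error $O(N^{-3})$ the number $p_k$ lies between the integrals of this density over $[k+N^{-1/3},k+1-N^{-1/3}]$ and over $[k-N^{-1/3},k+1+N^{-1/3}]$. As $\sigma\to\infty$ and $\sigma\sqrt{2\pi}=\sqrt{(\log N)/\pi}$, both integrals have the stated form.
\end{proof}

\section{Gradient ascent on the quantum control landscape}

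We now fix $N$, the target $A\in\UN$ and a controllable system \eqref{control}. We study the gradient flow $\partial_su=\nabla J(u)$ in $L^2([0,T],\R^m)$. Constants in this section may depend on the system, but never on $T$.

\subsection{The motion of the endpoint}

For $1\leq a\leq m$ put $X_a^u(t)=U_u(t)^\dg X_aU_u(t)$. The endpoint map is smooth, with differential
$$d_u\End(v)=U_u(T)\int_0^T\sum_{a=1}^mv_a(t)X_a^u(t)\,dt .$$
Writing $S=\End(u)$, we get
\begin{equation}\label{gradJ}
(\nabla J(u))_a(t)=\frac1N\big\langle X_a^u(t),S^\dg\nabla G(S)\big\rangle .
\end{equation}
This vector field is smooth and bounded on $L^2$, so its flow exists for all $s$.

Define a symmetric operator on $\su$ and a constant by
$$B_u(t)=\sum_{a=1}^m\langle X_a^u(t),\,\cdot\,\rangle\,X_a^u(t),\qquad
\kappa=\frac{1}{N^2-1}\sum_{a=1}^m|X_a|^2>0 .$$
The operator $B_u(t)-\kappa\I$ is traceless. Multiplying the vector field $\nabla J$ by $N/(\kappa T)$ does not change the limits of its trajectories. With this time scale, the endpoint $S(s)$ of a trajectory $u^s$ satisfies
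\begin{equation}\label{endflow}
S^\dg\frac{dS}{ds}=\Lambda(u^s)\big(S^\dg\nabla G(S)\big),\qquad
\Lambda(u)=\frac{1}{\kappa T}\int_0^TB_u(t)\,dt,
\end{equation}
and \eqref{gradJ} gives
\begin{equation}\label{speed}
\|\partial_su^s\|_{L^\infty}\leq\frac{C_1}{T}\,|\nabla G(S(s))| .
\end{equation}
If $\Lambda$ were the identity, \eqref{endflow} would be the flow \eqref{flowS}. To control the difference during the whole search we use
$$\varepsilon(u)=\frac{1}{\kappa T}\max_{0\leq t\leq T}\Big\|\int_0^t(B_u(t')-\kappa\I)\,dt'\Big\| .$$

\begin{lem}\label{lem-gram}
There is a constant $C_2$ such that, for all controls $u$ and $v$,
$$\|\Lambda(u+v)-\I\|\leq(1+C_2\|v\|_{L^1})\,\varepsilon(u).$$
\end{lem}

\begin{proof}
The matrix $W=U_u^\dg U_{u+v}$ solves $dW/dt=\sum_av_aX_a^uW$. Let $O(t)$ be the orthogonal map $X\mapsto W(t)^\dg XW(t)$ of $\su$. Its derivative is bounded by a constant times $|v(t)|$. Since $X_a^{u+v}=OX_a^u$, we have
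$$\kappa T\,(\Lambda(u+v)-\I)=\int_0^TO(t)\,(B_u(t)-\kappa\I)\,O(t)^{\top}dt .$$
We integrate by parts, using the primitive of $B_u-\kappa\I$ that vanishes at $0$. Its norm is at most $\kappa T\varepsilon(u)$, so the norm of the integral is at most $\kappa T\varepsilon(u)\big(1+2\int_0^T\|dO/dt\|\,dt\big)$.
\end{proof}

\begin{prop}\label{prop-transfer}
Let $k\in\mathcal K$ and let $\mathcal C\subset\mathcal B_k$ be compact. There is $\varepsilon_0>0$, independent of $T$, with the following property. If $\End(u^0)\in\mathcal C$ and $\varepsilon(u^0)\leq\varepsilon_0$, then the gradient flow of $J$ starting at $u^0$ converges in $L^2$ to a local maximum $u^\infty$ of $J$, and $\End(u^\infty)=\nu_kA$.
\end{prop}

\begin{proof}
Take $\delta$ and $L$ from Lemma \ref{lem-app} in the Appendix, and choose $\varepsilon_0$ with $(1+C_1C_2(L+1))\varepsilon_0\leq\delta$. Put $I(s)=\int_0^s|\nabla G(S(s'))|\,ds'$. By \eqref{speed} we have $\|u^s-u^0\|_{L^1}\leq C_1I(s)$. As long as $I(s)\leq L+1$, Lemma \ref{lem-gram} and \eqref{endflow} give
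$$\Big|\frac{dS}{ds}-\nabla G(S)\Big|\leq\delta\,|\nabla G(S)| ,$$
and Lemma \ref{lem-app} then gives $I(s)\leq L$. Being continuous, $I$ never reaches $L+1$. So the inequality holds for all $s$, and $S(s)\to\nu_kA$.

Since $I$ is bounded, \eqref{speed} shows that $u^s$ converges to a control $u^\infty$. Its endpoint is the local maximum $\nu_kA$ of $G$. By continuity of $\End$, the control $u^\infty$ is a local maximum of $J$.
\end{proof}

\subsection{The outcome when the initial control is random}

Fix $\tau>0$ and a probability law on $L^2([0,\tau],\R^m)$. We call it \textbf{generating} if the support of the law of the propagator $U_u(\tau)$ generates a dense subgroup of $\SUN$. Every law with full support is generating, because $\End$ is onto when $T$ is a large multiple of $\tau$. For $T=n\tau$, let $u^0$ be the concatenation of $n$ independent pulses with the given law.

\begin{lem}\label{lem-random}
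For a generating law, as $n\to\infty$, the law of $\End(u^0)$ converges weakly to Haar measure and $\varepsilon(u^0)\to0$ in probability.
\end{lem}

\begin{proof}
The endpoint is a product of $n$ independent, identically distributed matrices. We use the Kawada--It\^o theorem \cite{KI}, \cite{Stromberg}. It states that such products converge in law to Haar measure if the support of one factor generates a dense subgroup and lies in no coset of a proper closed normal subgroup. In $\SUN$ the second condition follows from the first, since such a subgroup is central and each of its cosets generates an abelian group.

Let $b_j=\int_{(j-1)\tau}^{j\tau}(B_{u^0}-\kappa\I)\,dt$. These operators are symmetric, traceless and uniformly bounded. The operator $b_j$ is obtained from a copy of $b_1$, depending only on the $j$-th pulse, by conjugating with the adjoint action of $U_{u^0}((j-1)\tau)^\dg$. The adjoint representation is irreducible, so the Haar average of the conjugates of a traceless symmetric operator is zero. By the first part, $\E b_j\to0$ as $j\to\infty$.

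For $l<j$, the conditional expectation of $b_j$ given the first $l$ pulses is an orthogonal conjugate of $\E b_{j-l}$. Hence $\E\tr(b_lb_j)\to0$ as $j-l\to\infty$, uniformly in $l$. It follows that $n^{-1}\sum_{j\leq xn}b_j\to0$ in mean square for each $x\in[0,1]$. As $B_{u^0}$ is uniformly bounded, the maximum defining $\varepsilon(u^0)$ is approximated arbitrarily well on a fixed finite grid of values of $x=t/T$. Thus $\varepsilon(u^0)\to0$ in probability.
\end{proof}

Combining the three steps gives the result for the quantum control problem.

\begin{thm}\label{thm-control}
Let $N\geq3$, let the system \eqref{control} be controllable, and let $A\in\UN$. Start the $L^2$ gradient flow of $J$ from a concatenation $u^0$ of $n$ independent pulses with a fixed generating law, so that $T=n\tau$. Then, as $n\to\infty$:
\begin{enumerate}[(i)]
\item with probability tending to one, the flow converges to a local maximum of $J$ with endpoint $\nu A$, where $\nu$ is the outer unit normal of the side through which the positive real axis leaves $P(A^\dg\End(u^0))$;
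\item for each $k\in\mathcal K$, the probability of converging to a control with endpoint $\nu_kA$ tends to $p_k>0$, whatever the Hamiltonians and the generating law;
\item for $A\in\SUN$, the probability of converging to a global maximum of $J$ tends to $p_0$, and that of converging to a trap tends to $1-p_0$. Here $p_0=1$ for $N=3,4$, $p_0<1$ for $N\geq5$, and $p_0\sim\sqrt{\pi/\log N}$ as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\gamma>0$. By Proposition \ref{prop-exact}, we can choose compact sets $\mathcal C_k\subset\mathcal B_k$, $k\in\mathcal K$, whose interiors have total volume greater than $1-\gamma$. Let $\varepsilon_0$ be the smallest of the corresponding constants in Proposition \ref{prop-transfer}. By Lemma \ref{lem-random}, for large $n$ we have both $\End(u^0)\in\bigcup_k\mathcal C_k$ and $\varepsilon(u^0)\leq\varepsilon_0$ with probability at least $1-2\gamma$. Proposition \ref{prop-transfer} and Theorem \ref{thm-flow} now give $(i)$.

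The basins are disjoint open sets of total volume one, so their boundaries are null sets. Hence $\Prob(\End(u^0)\in\mathcal B_k)\to p_k$, and $(ii)$ follows from $(i)$.

For $A\in\SUN$ and large $T$ the maximum of $J$ is $1$, while its value at a control with endpoint $\nu_kA$ is $\cos(2\pi k/N)$. Moreover, $\mathcal K=\{0\}$ exactly when $N\leq4$. So $(iii)$ follows from $(i)$, $(ii)$ and Theorem \ref{thm-llt}.
\end{proof}

\appendix
\section{Appendix}

\begin{lem}\label{lem-app}
Let $G$ be a smooth function on a compact Riemannian manifold, $x_*$ a nondegenerate local maximum, and $\mathcal C$ a compact subset of its basin of attraction. There are $\delta,L>0$ with the following property. If a $C^1$ curve $x(s)$, $0\leq s<s_1\leq\infty$, satisfies
$$x(0)\in\mathcal C,\qquad\Big|\frac{dx}{ds}-\nabla G(x)\Big|\leq\delta\,|\nabla G(x)|,$$
then $\int_0^{s_1}|\nabla G(x)|\,ds\leq L$. If $s_1=\infty$, then also $x(s)\to x_*$.
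\end{lem}

\begin{proof}
Put $E=G(x_*)-G$, and let $\mathcal O$ be the connected component of $\{E<e_0\}$ that contains $x_*$. By the Morse lemma, for small $e_0>0$ the functions $E$, $|\nabla G|^2$ and $\mathrm{dist}(\cdot,x_*)^2$ are bounded by constant multiples of one another on $\mathcal O$.

If $\delta\leq1/2$, then $dE/ds\leq-\frac12|\nabla G|^2$ along the curve. A curve that enters $\mathcal O$ therefore stays there, and from then on $E$ and $|\nabla G|$ decay exponentially, with constants independent of the curve.

By compactness, there is a time $s_0$ at which the exact gradient flow maps $\mathcal C$ onto a compact subset of $\mathcal O$. By Gronwall's inequality, for small $\delta$ every curve as in the statement with $s_1>s_0$ also has $x(s_0)\in\mathcal O$. The times before $s_0$ contribute at most $s_0\max|\nabla G|$ to the integral. The exponential decay bounds the remaining part and gives the convergence.
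\end{proof}

\end{document}
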